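# When Do Deep Homomorphism Networks Express All Aggregate Queries? A Dichotomy for Subgraph-Closed Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Homomorphism Networks (DHNs) aggregate along conjunctive queries, but keep intermediate results only at single values. We determine on which databases this restriction is harmless. We consider classes of databases whose Gaifman graphs range over a subgraph-closed class, and DHNs with arbitrary real functions and possibly disconnected patterns. If the class contains none of an explicit family of obstructions, then sum-DHNs express exactly the queries of first-order logic with unrestricted aggregation. Otherwise, DHNs miss a first-order query, whatever aggregation they use. For subgraph-closed classes of bounded expansion, we also determine how many layers are needed to express all aggregate queries on databases with $n$ values, using patterns of size independent of $n$. The answer is always $\Theta(1)$, $\Theta(\sqrt{\log n})$ or $\Theta(\log n)$, and the obstructions tell which. The middle case occurs for incidence encodings of planar graphs, in which every row has its own identifier.

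## 1 Introduction

Deep Homomorphism Networks (DHNs), due to Maehara and NT [13], generalize graph neural networks (GNNs) by passing messages along the matches of fixed patterns. Ten Cate et al. [4] propose them as a model for learning on relational databases and ask how much of SQL they express. They characterize connected sum-DHNs on databases of bounded degree and give upper and lower bounds for unbounded degree, where they leave an exact characterization open. Soeteman et al. [14] have since shown that DHNs and first-order logic (FO) are incomparable on unrestricted databases.

An SQL query can compute a number for every *pair* of values, such as the number of common neighbors, and then apply a nonlinear test to it. A DHN has nowhere to store that number. Whether this matters depends on the data, and the aim of this paper is to say exactly how.

**Our contributions.** We classify all subgraph-closed classes of Gaifman graphs. An *obstruction* is a path with a cover by subpaths, and it generates graphs by repeated gluing. On a class without obstructions, sum-DHNs express every query of FO with nested aggregation over tuples. This gives an exact characterization without a degree bound or a connectedness assumption. On a class with an obstruction, some FO query requires $\Omega(\sqrt{\log n})$ layers for every fixed bound on the pattern size (Theorem 3).

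For subgraph-closed classes of bounded expansion, we determine the required depth up to constant factors. It is constant, $\Theta(\sqrt{\log n})$ or $\Theta(\log n)$ (Theorem 5). On these classes, encoding the rows of a database as values always brings the depth down to $O(\sqrt{\log n})$.

All results concern the general model of [4], in which the functions inside a network are arbitrary. This strengthens the lower bounds, and the upper bounds rely on it.

Several earlier results are related. FO has quantifier elimination on classes of bounded expansion, relative to a chosen coloring and orientation [6]. Blin et al. [3] use this to evaluate local FO queries in $O(\log n)$ distributed rounds with node identifiers. DHNs are isomorphism invariant and can make no such choices. Gajarský et al. [8] characterize the subgraph-closed classes on which FO quantifier alternation collapses, which is a different boundary.

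Our lower bound builds on the fact that finitely many homomorphism counts can be balanced by linear algebra [5, 10]. Its nested trees are reminiscent of the construction of Kuhn, Moscibroda and Wattenhofer [12]. Our upper bounds use Razborov's sunflower closure, as developed in [1], and ideas from degeneracy peeling [2]. Proofs are in the appendix.

## 2 Preliminaries

**Databases and patterns.** A database is a finite set of facts over a finite schema, and $n$ denotes its number of values. Its *Gaifman graph* joins distinct values that share a fact. Throughout, $\mathcal C$ is a class of graphs closed under subgraphs. A *$\mathcal C$-database* is a database, over any fixed schema, whose Gaifman graph is in $\mathcal C$. A *pattern* is a database with a tuple of distinguished values, its *roots*. Patterns may be disconnected and may have isolated values.

**Deep Homomorphism Networks.** We follow [4]. A layer turns an embedding $\lambda$ of the values into a new one. It has finitely many patterns $H$ with one root, each equipped with functions $\mu_u$ for its values $u$. At a value $v$, it aggregates the componentwise products $\prod_u\mu_u(\lambda(h(u)))$ over all homomorphisms $h$ from $H$ that send the root to $v$. A combination function maps the results to the new embedding of $v$.

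A DHN is a sequence of layers, starting from the empty embedding and followed by a classification function. A *sum-DHN* aggregates by summation. The *width* of a DHN is the largest number of non-roots in one of its patterns.

**Aggregate queries.** *Terms* are formed by the rule
$$\theta ::= R(\bar x)\mid x=y\mid g(\theta,\dots,\theta)\mid \textstyle\sum_y\theta,$$
where atoms take the values $0$ and $1$, and $g$ is any real function. An *aggregate query* selects the values at which a term $\theta(x)$ is nonzero. Subterms may have any number of free variables. This language is in the style of the aggregate logics for SQL [11]. It contains FO, counting of distinct answers, and higher-order GNNs of fixed depth [9]. It also contains all DHNs, since a multiset over a countable set can be coded by a sum of reals.

**Depth.** A query *has depth $O(\delta)$* on $\mathcal C$ if there is a $k$ such that, for every $n$, some sum-DHN of width at most $k$ with $O(\delta(n))$ layers agrees with the query on all $\mathcal C$-databases with at most $n$ values. It *needs depth $\Omega(\delta)$* if, for every fixed $k$, this takes $\Omega(\delta(n))$ layers even with arbitrary aggregation functions. In depth bounds, $\log n$ stands for $\log_2(n+1)$.

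**Bounded expansion.** In a graph with a linear order, $u$ is *weakly $r$-reachable* from $v$ if $u$ is the least vertex on some path of length at most $r$ from $v$ to $u$. By Zhu's theorem [15], a class has bounded expansion if and only if for every $r$ there is a $c$ such that each of its graphs has an order in which every vertex weakly $r$-reaches at most $c$ vertices. Planar graphs and all other proper minor-closed classes are examples.

## 3 Obstructions and the Dichotomy

**Definition 1 (Amalgam).** Let $F$ be a graph, whose vertices we call *roles*, and let $\mathcal G$ be a family of sets of roles. An *$(F,\mathcal G)$-amalgam* is built from copies of $F$, called *cells*. Start with one cell. Repeatedly choose an existing cell and a set $X\in\mathcal G$, and *glue* a new cell to it along $X$: the two cells share the vertices with roles in $X$, and all other vertices of the new cell are fresh.

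**Definition 2 (Obstruction).** An *obstruction* consists of a path $F$ with ends $x,y$ and at least one inner vertex, together with a cover $\mathcal X$ of its vertices by proper subpaths. It is *flat* if the members of $\mathcal X$ are pairwise disjoint and include $\{x\}$ and $\{y\}$. A class *contains* the obstruction if it contains all $(F,\mathcal X\cup\{\{x,y\}\})$-amalgams.

Gluing along $\{x,y\}$ creates pairs of vertices joined by many paths. Gluing along $\mathcal X$ makes every vertex on these paths serve many such pairs, so that no vertex can act as the storage place for a particular pair. For example, let $F$ be the path $x,z,y$. The cover by singletons is flat, and yields copies of $K_{2,m}$ glued at vertices. The cover by the two edges is not flat, and yields copies of $K_{2,m}$ glued along edges.

**Theorem 3.** *For every subgraph-closed class $\mathcal C$, the following are equivalent.*

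1. *On $\mathcal C$-databases, sum-DHNs express exactly the aggregate queries.*
2. *On $\mathcal C$-databases, every FO query $\varphi(x)$ is expressed by a DHN, with any aggregation functions.*
3. *$\mathcal C$ contains no obstruction.*

*If these conditions fail, then some FO query on vertex-colored graphs needs depth $\Omega(\sqrt{\log n})$ on $\mathcal C$.*

The amalgams of any obstruction contain subdivisions of every $K_{2,m}$. They also contain subdivisions of every tree. Indeed, gluing along a subpath that contains $x$ gives $x$ a fresh partner $y$, the same holds with $x$ and $y$ exchanged, and each pair of partners can be joined by a fresh path. This gives the following.

**Corollary 4.** *Sum-DHNs express exactly the aggregate queries on every class that excludes some $K_{2,m}$ or some tree as a topological minor. This covers bounded degree, bounded pathwidth, and outerplanar graphs.*

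## 4 Exact Depth on Classes of Bounded Expansion

On sparse data, an obstruction can be overcome by additional layers. How many are needed depends only on flatness.

**Theorem 5.** *Let $\mathcal C$ be a subgraph-closed class of bounded expansion.*

1. *If $\mathcal C$ contains no obstruction, then every aggregate query has depth $O(1)$.*
2. *If $\mathcal C$ contains an obstruction but no flat one, then every aggregate query has depth $O(\sqrt{\log n})$, and some FO query needs depth $\Omega(\sqrt{\log n})$.*
3. *If $\mathcal C$ contains a flat obstruction, then every aggregate query has depth $O(\log n)$, and some FO query needs depth $\Omega(\log n)$.*

Informally, a tuple that has found no storage place after $T$ layers is surrounded by an amalgam of depth $\Omega(T)$. If the gluing sets overlap, this forces a value to have $2^{\Omega(T)}$ partners. A network counts these partners in a constant number of layers, so all values that it has not told apart have equally many. Hence the amalgam branches by a factor $2^{\Omega(T)}$ on $\Omega(T)$ levels, and $n\geq 2^{\Omega(T^2)}$.

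The amalgams of a flat obstruction contain edges whose two ends have arbitrarily large degree: take $x$ and its neighbor, and glue many cells along the two sets that contain them.

**Corollary 6.** *Let $\mathcal C$ have bounded expansion, and suppose that every edge has an end of degree at most some fixed constant. Then every aggregate query has depth $O(\sqrt{\log n})$ on $\mathcal C$. This is tight for the subgraphs of $1$-subdivisions of planar graphs.*

For tightness, cover the path $x,w,z,w',y$ by $\{x,w,z\}$ and $\{z,w',y\}$. The amalgams are $1$-subdivisions of graphs of treewidth at most two, which are planar.

Corollary 6 applies to *incidence encodings*, in which each row becomes a value that is joined to its entries. For a fixed schema, these encodings preserve bounded expansion, as one sees by ordering the rows last. Planar graphs contain the flat example from Section 3, so this encoding lowers their depth from $\Theta(\log n)$ to $\Theta(\sqrt{\log n})$.

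## 5 Conclusion and Limitations

On a subgraph-closed class, sum-DHNs either express all aggregate queries or fail already on FO, and glued paths account for every failure. Under bounded expansion, the same obstructions determine the required depth.

**Limitations.** The upper bounds use discontinuous functions on exact reals. For each fixed $n$, only finitely many arguments occur, so feed-forward networks can replace these functions, but we give no bound on their size. The patterns can be very large. For classes that contain an obstruction and have unbounded expansion, we prove only lower bounds. On classes with an obstruction, we do not describe which queries remain expressible at constant depth.

## A Additional Material for Section 2

Write $\langle c\rangle$ for the basis vector of an object $c$ in a free real vector space. For a labeling $\lambda$ of the values and a pattern $H$, put
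$$\hom^\lambda_H(\bar a)=\sum_h\langle\lambda\circ h\rangle,$$
where $h$ ranges over the homomorphisms that send the roots to $\bar a$. We use two rules.

*Factorization.* The vector $\hom^\lambda_H(\bar a)$ is a tensor product. One factor depends on the facts and labels on $\bar a$. There is one further factor for each component $K$ of the non-root part of $H$. It belongs to the pattern formed by $K$, the facts that meet $K$, and the roots adjacent to $K$.

*Inclusion–exclusion.* If every homomorphism counted sends some non-root into a set $R$, then
$$\hom^\lambda_H(\bar a)=\sum_{U\neq\emptyset}(-1)^{|U|+1}\sum_{\bar b\in R^U}\hom^\lambda_{H_U}(\bar a\bar b).\tag{1}$$
Here $U$ ranges over sets of non-roots, and $H_U$ is $H$ with the members of $U$ turned into roots.

Define *colors* as follows. The color $\mathrm{col}^k_0(v)$ is the atomic type of $v$. The color $\mathrm{col}^k_{\ell+1}(v)$ consists of $\mathrm{col}^k_\ell(v)$ and the vectors $\hom^\lambda_H(v)$ for $\lambda=\mathrm{col}^k_\ell$ and all $H$ with one root and at most $k$ non-roots. We assume $k\ge1$, so that $\mathrm{col}^k_1(v)$ determines $n$. The next lemma is standard, cf. [13].

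**Lemma 7.** *The output of a DHN of width at most $k$ with $L$ layers is a function of $\mathrm{col}^k_L$. Conversely, every Boolean function of $\mathrm{col}^k_L$ is computed by such a sum-DHN.*

*Proof.* The first part is an induction on $L$. For the second, suppose that the embedding codes $\mathrm{col}^k_\ell$. Let $\mu_u$ send the color $c$ to $\xi_{u,c}$, where these countably many reals are algebraically independent. The sum computed for $H$ then determines $\hom_H$, so the combination function can output a code of $\mathrm{col}^k_{\ell+1}$. ∎

## B Proofs for Section 3

### B.1 The Lower Bound

**Proposition 8.** *Suppose that $\mathcal C$ contains an obstruction. Let $r=1$ if it is flat and $r=2$ otherwise. There is an FO sentence $\varphi$ such that, for all $k,L\ge1$, two vertex-colored graphs in $\mathcal C$ with $2^{O_k(L^r)}$ vertices disagree on $\varphi$ but contain vertices of the same color $\mathrm{col}^k_L$.*

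Let $V$ be the set of roles and $Z=\{x,y\}$. Replace $\mathcal X$ by a minimal subcover. Then each role lies in at most two members, and $x$ and $y$ lie in one each. Close $\mathcal X$ under intersections with its members and with $Z$, and call the resulting sets *types*. Apart from the members of $\mathcal X$, the types are $\emptyset$ and some pairwise disjoint sets: $\{x\}$, $\{y\}$ and the overlaps of consecutive members. The *level* of a type is the length of a longest chain of types from $\emptyset$ to it. Thus levels are at most $r$.

Gluing along $X\cap X'$ is simulated by gluing along $X$ and then gluing to the new cell along $X'$. So we may glue along $Z$ and along all types without leaving $\mathcal C$. We color every vertex by its role.

The gluings form the *cell tree*, a tree decomposition that may be rooted at any cell. A *face* is the part of a cell whose roles form a type, viewed as a tuple when convenient. Every vertex lies in a face. Two cells share exactly the vertices whose roles lie in all gluing sets between them, so faces are closed under intersection. If a subtree is deleted, then the neighbors of each remaining component lie in the gluing set of a single tree edge leaving that subtree.

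**The query.** A *book* is a maximal set of cells connected by gluings along $Z$. Its cells are its *pages*. Put $N=|V|(|V|+1)$. For vertices $a,b$ of roles $x,y$, let $\rho(a,b)$ be the largest number of internally disjoint, role-preserving copies of $F$ from $a$ to $b$. Let $\varphi$ say that $|V|<\rho(a,b)\le N$ for some $a,b$.

If $a,b$ share no cell, then at most $|V|$ other vertices separate them, and $\rho(a,b)\le|V|$. Otherwise they are the ends of a book, say with $s$ pages. No face contains both, so every path counted uses an inner vertex of this book. Hence $s\le\rho(a,b)\le s|V|$. Thus $\varphi$ holds if some book has $|V|+1$ pages, and fails if all books have more than $N$ pages.

**Statistics.** Put $T=kL$. Let $\mathrm{st}_0(\bar a)$ be the atomic type of $\bar a$. For $\tau=\ell k+p$ with $1\le p\le k$, let $\mathrm{st}_\tau(\bar a)$ consist of $\mathrm{st}_{\tau-1}(\bar a)$ and all $\hom^\lambda_H(\bar a)$, where $\lambda=\mathrm{col}^k_\ell$ and $H$ has at most $p$ non-roots. The statistics of a tuple determine those of its subtuples, and $\mathrm{st}_{\ell k}(v)$ determines $\mathrm{col}^k_\ell(v)$.

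Let $R$ be a set of vertices of a graph $G$. Suppose that certain subsets of $R$, called *ports*, are given, such that the neighbors of each component of $G-R$ lie in one port. The *$\tau$-diagram* of a tuple over $R$ lists its atomic type, which of its subtuples lie in a port, and $\mathrm{st}_\tau$ of these subtuples and of its entries.

**Lemma 9.** *For $\tau\geq1$ and $\bar a$ over $R$, the following data determine $\mathrm{st}_\tau(\bar a)$, independently of $G$:*

1. *$\mathrm{st}_{\tau-1}(\bar a)$, and $\mathrm{st}_\tau$ of the subtuples of $\bar a$ that lie in a port;*
2. *the multiset of $(\tau-1)$-diagrams of the tuples $\bar a\bar b$ with $\bar b$ over $R$ and $|\bar b|\le k$.*

*Proof.* Factorize $\hom^\lambda_H(\bar a)$. A factor whose roots are sent into a port is given by Point 1. In any other factor, the connected non-root part cannot be mapped entirely outside $R$, so (1) applies. Repeat this with the resulting patterns. They have fewer non-roots, so their port factors are part of $\mathrm{st}_{\tau-1}$, as are all colors needed. Multiplying out gives a sum over tuples $\bar b$ of length at most $k$, with summands determined by Point 1 and the diagram of $\bar a\bar b$. ∎

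**Templates.** The *states* are $|V|+1$ and $N+1,\dots,N+(k+1)^3$. A *template* $P$ is a rooted amalgam in which every non-root cell has a *multiplicity*, a polynomial in $s$ that takes positive integer values at all states. The amalgam $P(s)$ is obtained by unfolding: each copy of a cell receives as many copies of each child as the child's multiplicity prescribes. The *degree* of $P$ is the largest sum of degrees of multiplicities along a branch.

The *address* of a face of $P(s)$ consists of its type and the template cell of the topmost cell containing it. The *shape* of a face $Y$ with a tuple $\bar b$ is the isomorphism type of the subtree spanned by the root and the topmost cells of $Y$ and of the entries. Here cells are labeled by template cells, and $Y$ and the entries are marked with their roles. The shape determines the atomic type of $Y\bar b$, which subtuples lie in a face, and the address of the least such face.

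Fix $Y$ and a shape compatible with its address. The number of $\bar b$ with this shape is a product of factors $m(s)-i$, one for each cell to be chosen, where $m$ is its multiplicity and $i$ counts the copies already taken. It is therefore a polynomial in $s$ of degree at most $|\bar b|\deg P$.

A *$j$-extension* of $P(s)$ is an amalgam that contains $P(s)$ as a subtree, such that all gluings leaving this subtree are along faces of level less than $j$. Call $P$ *$j$-blind* if the following holds for all $\tau\le T$, all states $s,s'$, and all $j$-extensions of $P(s)$ and $P(s')$:

> If $\mathrm{st}_\tau$ depends only on the type for all faces of $P(s)$ and $P(s')$ of level less than $j$, then it depends only on the address for all their faces.

Here statistics are computed in the extensions.

**Lemma 10.** *There is a $0$-blind template $P$ such that $P(s)$ has $2^{O_k(T^r)}$ vertices, one of its books has $s$ pages, and all others have more than $N$.*

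*Proof.* Start with a root cell and one child, glued along $Z$ with multiplicity $s-1$. This template has degree one and is trivially $(r+1)$-blind. For $j=r,\dots,0$, we turn a $(j+1)$-blind template $P$ of degree at most $d$ into a $j$-blind template $P'$ of degree at most $(k+1)d$.

*Construction.* Put $s_i=N+i$ for $1\le i\le kd+1$. Let $\ell_i$ be the Lagrange polynomials for these nodes, so that $q(s)=\sum_i\ell_i(s)q(s_i)$ whenever $\deg q\le kd$. As the nodes are consecutive, the $\ell_i$ take integer values at integers. Choose an integer $K$ larger than every $|\ell_i(s)|$ with $s$ a state.

A *block* is a copy of $P(s)$ for some state $s$. Build $P'(s)$ from a root block $P(s)$ at depth $0$ as follows. Consider a block of depth less than $T$ and state $s'$. Consider a face $Y$ of level $j$ in it, other than the one by which the block was attached, and let $\pi$ be its address. For every $i$ and every address $\pi'$ of the same type, attach
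$$K-[\pi'=\pi]\,\ell_i(s')$$
new blocks $P(s_i)$, each by identifying a face of address $\pi'$ with $Y$.

The blocks containing $Y$ form its *star*. For every address $\pi'$ of the type of $Y$ and every $q$ of degree at most $kd$, the construction ensures that
$$\sum_{Q}q(\text{state of }Q)=K\sum_i q(s_i),\tag{2}$$
where $Q$ ranges over the blocks of the star in which $Y$ has address $\pi'$.

A *branch* is a block of depth one together with all its descendants. The form of a branch does not depend on $s$. So $P'$ is a template, obtained by adding the branches to $P$ with the above multiplicities at their roots and multiplicity one elsewhere. Its degree is at most $d+kd$.

*Blindness.* Consider $j$-extensions of $P'(s)$ and $P'(s')$ that satisfy the premise for $\tau$. We claim that, for all $\sigma\le\tau$, the statistics $\mathrm{st}_\sigma$ of a face of level $j$ in a block of depth at most $T-\sigma$ depend only on its type. This is clear for $\sigma=0$.

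Assume the claim for $\sigma-1$. The whole amalgam is a $(j+1)$-extension of each block. As $P$ is $(j+1)$-blind, the statistics $\mathrm{st}_{\sigma-1}$ of any face in a block of depth at most $T-\sigma+1$ depend only on its address in that block.

Let $Y$ be a face as in the claim for $\sigma$. Apply Lemma 9 to its star, taking as ports all faces of the star of level at most $j$ other than $Y$. A subtuple of $Y$ lies in a port exactly if it lies in a proper subface of $Y$. So Point 1 depends only on the type of $Y$.

For Point 2, record which entries of $\bar b$ lie in $Y$ and their roles, how the other entries are grouped into blocks, and the shape of $Y$ with each group in its block. Blocks of the star meet exactly in $Y$, so this record determines the $(\sigma-1)$-diagram. The number of $\bar b$ with a given record is
$$\sum_{Q_1,\dots,Q_g\text{ distinct}}\ \prod_{i=1}^g n_i(Q_i),$$
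where $n_i(Q)$ is the number of choices for the $i$th group in $Q$. By inclusion–exclusion over coincidences among the $Q_i$, this is a polynomial in the sums $\sum_Q\prod_{i\in J}n_i(Q)$. Each of these products vanishes unless $Y$ has one particular address in $Q$, and is then a polynomial of degree at most $kd$ in the state of $Q$. By (2), the sums depend only on the type of $Y$. This proves the claim.

The claim for $\sigma=\tau$ covers the root blocks. By $(j+1)$-blindness, faces of the root blocks with equal addresses have equal $\mathrm{st}_\tau$. Any other two faces with equal addresses correspond under an isomorphism between their branches. Take as ports of a branch its attaching face and its faces of level less than $j$. Corresponding ports have equal $\mathrm{st}_\tau$. By Lemma 9 and induction on $\sigma\le\tau$, all corresponding tuples have equal $\mathrm{st}_\sigma$. Hence $P'$ is $j$-blind.

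*Size.* If blocks have at most $\nu$ cells, then each block has $O_k(\nu^2)$ children. A step with $j\ge1$ thus multiplies $\log\nu$ by $O_k(T)$. For $j=0$, the only face used is the empty one, and $\nu$ grows by a factor $O_k(1)$. No step changes the books inside a block. ∎

*Proof of Proposition 8.* The graph $P(|V|+1)$ satisfies $\varphi$, and $P(N+1)$ does not. The premise of $0$-blindness is vacuous. So corresponding vertices of the two root cells have the same $\mathrm{st}_T$, and hence the same $\mathrm{col}^k_L$. ∎

### B.2 Computing on Tuples

For the upper bounds, fix a schema, a class of databases, and $\delta(n)\in\{1,\sqrt{\log n},\log n\}$. All functions below assign a result to each database and tuple in an isomorphism-invariant way. In particular, they have countable range.

A labeling $\lambda$ of the values is *cheap* if it is a function of $\mathrm{col}^k_{\lceil C\delta(n)\rceil}$ for some constants $k,C$. By Lemma 7, a cheap query has depth $O(\delta)$. If $\delta=1$, it is expressed by a single sum-DHN.

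Let $\mathrm{tp}_\lambda(\bar a)$ be the atomic type of $\bar a$ together with the labels of its entries. A function $f$ into a real vector space is *available* if
$$f(\bar x)=\sum_{|\bar y|\le p}g(\mathrm{tp}_\lambda(\bar x\bar y))$$
for some cheap $\lambda$, some $p$ and some $g$. Available functions are closed under addition, multilinear maps, renaming and identifying variables, and summation over a variable.

Expanding atomic types as polynomials in atoms and equalities shows that an available $f(\bar x)$ is determined by $\mathrm{tp}_\lambda(\bar x)$ and finitely many vectors $\hom^\lambda_H(\bar x)$. In particular, *every unary available function is cheap*. We need three further notions.

- A relation is *available* if its indicator is. It is *positive* if it is the support of a nonnegative available function. Positive relations are closed under $\wedge$, $\vee$ and $\exists$.
- A function $f$ is *transparent* if $\langle f\rangle$ is available. Any function of finitely many transparent functions is transparent, by multilinearity, and is available if it is vector-valued. By polynomial interpolation, an available real function with finite range is transparent.
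- A relation $O(\bar x)$ is *tame* if, for every available $f(\bar x)$, the function that equals $f$ on $O$ and a dummy value elsewhere is transparent. Tame relations are available. They are closed under finite unions, repeating variables, and passing to positive subsets. For the last point, pair $f$ with the function that witnesses positivity.

A countable family of functions is called available if one $\lambda$ and one $p$ serve all its members. Equivalently, the family is available as a single function into the product space. Available and positive families of relations are defined accordingly.

The next lemma says that a value can store information for boundedly many tuples, even if it cannot tell them apart.

**Lemma 11.** *Let $(R_\gamma(w,\bar x))_\gamma$ be a positive family, with finitely many members nonempty in each database. Suppose that each $R_\gamma$ contains at most $\beta$ tuples $\bar x$ for each $w$, where $\beta$ is a constant. Then the family is available, and $O=\bigcup_\gamma\exists w\,R_\gamma$ is tame.*

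*Proof.* Let $\omega_\gamma\geq0$ witness positivity, and let $f(\bar x)$ be available. Every countable subset of a real vector space admits an injective linear functional. To obtain one, send a basis of its span to reals that are linearly independent over the field generated by the coordinates. Choose such a functional for the set consisting of $0$ and all values of $(\omega_\gamma,\omega_\gamma f)$, and let $e_\gamma(w,\bar x)$ be the resulting real function. It vanishes exactly outside $R_\gamma$ and determines $f$ on $R_\gamma$.

The power sums $\sum_{\bar x}e_\gamma(w,\bar x)^i$, for $1\le i\le\beta$ and all $\gamma$, form a cheap labeling of $w$. By Newton's identities, they determine the nonzero values of $e_\gamma(w,\cdot)$. For any vector-valued $g$, interpolation at these values and at $0$ gives
$$1_{R_\gamma}\cdot g(f)=\sum_{i=1}^\beta c_{\gamma,i}(w)\,e_\gamma(w,\bar x)^i,$$
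where the coefficients are functions of that labeling. So the left-hand sides form an available family.

Taking $g=1$ proves the first claim. Summation over $\gamma$ is a linear map on finitely supported families, and extends linearly to the product space. Hence $M(\bar x)=\sum_{\gamma,w}1_{R_\gamma}$ is available. Applying the above to the pair $(f,M)$ shows that $1_O\cdot g(f)=\sum_{\gamma,w}1_{R_\gamma}\cdot g(f)/M$ is available. The choices $g=1$ and $g=\langle\cdot\rangle$ give tameness. ∎

Let $\mathcal H$ be a set of maps from a finite set $V$ to values, and fix $t\ge1$. A map $a$ with domain $X\subseteq V$ is *robust* in $\mathcal H$ if, for every set $B$ of fewer than $t$ values, some $h\in\mathcal H$ extends $a$ and maps $V\setminus X$ outside $B$. It is a *kernel over* $U\subseteq X$ if it is robust and no restriction to a set $X'$ with $U\subseteq X'\subsetneq X$ is robust. Every $h\in\mathcal H$ is robust, and so extends a kernel over $U$.

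**Lemma 12.**

1. *If $\mathcal H$ is positive, then so is robustness in $\mathcal H$.*
2. *A map with domain $U$ extends to at most $\beta(t,|V|)$ kernels over $U$.*

*Proof.* For Point 1, build a search tree starting from $B=\emptyset$. At each $B$ with $|B|<t$, choose a witness $h$ and branch on adding a value of $h(V\setminus X)$ to $B$. Given any $B^*$ with $|B^*|<t$, we can descend inside $B^*$ until a chosen witness avoids it. So boundedly many members of $\mathcal H$ witness robustness. Whether they do depends only on equalities between their values.

For Point 2, apply the sunflower lemma [7] to the graphs of the kernels. Among sufficiently many kernels, more than $t|V|$ have a common domain $X$, agree on some $X'$ with $U\subseteq X'\subsetneq X$, and differ pairwise at every element of $X\setminus X'$. Any $B$ with $|B|<t$ is avoided on $X\setminus X'$ by one of them. So their common restriction to $X'$ is robust, a contradiction. ∎

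### B.3 From Books to All Queries

A *fan* is a graph $F$ with a set $Z$ of vertices, its *base*, such that $F-Z$ is nonempty and connected and every vertex of $Z$ has a neighbor outside $Z$. The *book* $F^m$ consists of $m$ copies of $F$, its *pages*, glued along $Z$. A *match* of a graph is an injective homomorphism from it into the Gaifman graph. The set of matches is positive.

**Lemma 13.** *Suppose that for every fan $(F,Z)$ there is an $m$ such that the restrictions to $Z$ of the matches of $F^m$ lie in a tame relation. Then every aggregate query is cheap.*

*Proof.* First let $H$ be a pattern whose Gaifman graph is a fan with the roots as base. We claim that, for all large $t$, the root tuples that are robust among the homomorphisms from $H$ form a tame relation.

A robust tuple has many extensions whose non-root images are disjoint from each other and from the tuple. Many of these have the same equality pattern, and they form a match of a large book over the corresponding quotient fan. There are finitely many quotients. So the robust tuples are a positive subset of a tame relation, which proves the claim.

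We next show that every $\hom^\lambda_H$ with $\lambda$ cheap is transparent, by induction on the number of non-roots. Without non-roots, it is a function of $\mathrm{tp}_\lambda$. Otherwise, by factorization, we may assume that $H$ is as in the claim. The claim takes care of robust root tuples.

A partial map defined on the roots and possibly further values is robust exactly if it preserves the facts within its domain and is robust for each component of the rest of $H$. For large $t$, the claim thus shows that robustness is available, and hence so is being a kernel over the roots. Let $S(\bar x)$ be the set of values taken at non-roots by the kernels that extend $\bar x$. By Lemma 12, this set has bounded size. Membership in it is available, since it tests whether a bounded available count is nonzero.

If $\bar x$ is not robust, then every homomorphism extending it sends a non-root into $S(\bar x)$. By (1), $\hom^\lambda_H(\bar x)$ is then determined by the multisets
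$$\{\!\{\hom^\lambda_{H_U}(\bar x\bar b)\mid\bar b\in S(\bar x)^U\}\!\}.$$
These are transparent. Indeed, their entries are transparent by induction, and their size $j$ is bounded and transparent. For each $j$, sum the basis vector of the multiset over all enumerations of $S(\bar x)^U$ by $j$ distinct tuples, and divide by $j!$. This completes the induction.

Consequently, every available function is transparent. By induction on terms, every term is available, and so every unary term is cheap. ∎

### B.4 Schemes

A *scheme* is a fan $(F,Z)$ with a cover $\mathcal X$ of its vertices in which no member includes $Z$. Its amalgams are the $(F,\mathcal X\cup\{Z\})$-amalgams. We show that every scheme gives rise to an obstruction.

Call two roles *linked* if, in some amalgam, their vertices in the first cell are joined by a path whose interior is nonempty and avoids that cell. Such a witness can be attached to any cell of any amalgam, giving a path with fresh interior. Gluing along $X$ and then attaching witnesses yields the following rule.

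> **(L)** Let $X\in\mathcal X\cup\{Z\}$. Two roles in $X$ are linked if they are connected through a nonempty sequence of distinct roles outside $X$, with consecutive roles adjacent or linked.

In particular, any two roles in $Z$ are linked.

**Lemma 14.** *Every scheme has distinct roles $u_0,\dots,u_e$, with $e\ge2$, and a subfamily $\mathcal X'\subseteq\mathcal X$ with the following properties, where $U=\{u_0,\dots,u_e\}$.*

1. *Consecutive roles are adjacent or linked, and $u_0,u_e$ are linked.*
2. *Some member of $\mathcal X\cup\{Z\}$ meets $U$ exactly in $\{u_0,u_e\}$. The members of $\mathcal X'$ meet $U$ in proper intervals, none containing another.*
3. *After subdividing some edges of the path $u_0,\dots,u_e$, these intervals form an obstruction whose amalgams are subgraphs of amalgams of the scheme.*

*Proof.* Choose a minimal $Z'\subseteq Z$ that lies in no member of $\mathcal X$. As $\mathcal X$ is a cover, $|Z'|\ge2$.

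Suppose that $|Z'|\ge3$, and choose distinct $u_0,u_1,u_2\in Z'$. They are pairwise linked. By minimality, every two-element subset of $U$ is the trace of a member of $\mathcal X$. Use $\{u_0,u_1\}$ and $\{u_1,u_2\}$ as intervals, and call both pairs *long steps*.

Suppose that $Z'=\{x,y\}$. A *short step* is an edge of $F$ with an end outside $Z$. A *long step* is a linked pair inside a member of $\mathcal X$. Choose a shortest sequence of steps from $u_0=x$ to $u_e=y$ with all inner roles outside $Z$. One exists because $F$ is a fan, and $e\ge2$. We have $Z\cap U=\{x,y\}$. Every $X\in\mathcal X$ meets $U$ in an interval or not at all, since by (L) a gap could be replaced by one long step.

In both cases, replace each long step by a path as long as its witness. The intervals cover the resulting path, because each long step lies in one of them. Let $\mathcal X'$ correspond to a minimal subcover. Given an amalgam of this obstruction, perform the corresponding gluings in the scheme, and then attach a fresh witness for each copy of a long step. This proves Point 3. ∎

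### B.5 Towers

Fix a fan $(F,Z)$ with vertex set $V$, and fix $t$. A *tower of height $d$* for a family $\mathcal G$ is a sequence $\mathcal H_0\supseteq\dots\supseteq\mathcal H_d\neq\emptyset$ of sets of matches such that $h|_X$ is robust in $\mathcal H_\tau$ whenever $h\in\mathcal H_{\tau+1}$ and $X\in\mathcal G$. Embedding one cell at a time gives the following.

> **(E)** Suppose that $t>d|V|+c$ and that matches of $F$ form a tower of height $d$ for $\mathcal G$. Then every $(F,\mathcal G)$-amalgam with at most $d$ cells is a subgraph of the Gaifman graph. Its first cell can be any match in $\mathcal H_d$, and its other vertices can be made to avoid any $c$ given values.

Put $m=t\cdot2^{2^{|V|}}$, and let $W$ be the vertex set of $F^m$. Call a family $(X_w)_{w\in W}$ *proper* if $w\in X_w\subseteq W$ and $Z\not\subseteq X_w$ for all $w$. Its traces on each page form a scheme, and some $t$ pages carry the same scheme $\mathcal X$.

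Given a tower of matches of $F^m$ for $(X_w)$, restrict all matches to each of these $t$ pages. We call the result the *projection* of the tower. It is a tower for $\mathcal X\cup\{Z\}$, where robustness at $Z$ holds because fewer than $t$ values miss one of the pages outside the base.

The *profile* of a match $h$ in a set $\mathcal H$ is the set of pairs $(w,X)$ such that $h|_{X'}$ is robust in $\mathcal H$ for some $X'$ with $w\in X'\subseteq X$. For each $w$, the minimal such sets $X$ are those for which $h|_X$ is a kernel over $\{w\}$.

Given $d$, put $I=(d+2)(|W|2^{|W|}+1)$, and let $\lambda_1,\dots,\lambda_I$ be any cheap labelings. For a match $h$ of $F^m$, let $\mathcal H_0(h)$ be the set of all matches. Let $\mathcal H_{i+1}(h)$ consist of those $g\in\mathcal H_i(h)$ that have the same profile in $\mathcal H_i(h)$ as $h$ and satisfy $\lambda_{i+1}\circ g=\lambda_{i+1}\circ h$.

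**Lemma 15.** *There is a tame relation $O$ such that, for every match $h$ with $h|_Z\notin O$, there are an index $i\geq1$ and a proper family $(X_w)$ with the following properties.*

1. *$\mathcal H_{i+1}(h)\supseteq\dots\supseteq\mathcal H_{i+d+1}(h)$ is a tower for $(X_w)$.*
2. *For all $g\in\mathcal H_i(h)$ and $w\in W$, the map $g|_{X_w}$ is a kernel over $\{w\}$ in $\mathcal H_{i-1}(h)$.*

*Proof.* Index the sets $\mathcal H_i(h)$ by the profiles and labels that define them. We show by induction on $i$ that they form a positive family. Given this for $i$, the kernels over $\{w\}$ with domain $X$ form an available family, by induction on $|X|$. Indeed, they are the robust maps that extend no smaller kernel, which is a positive condition, and Lemmas 12 and 11 apply. So profiles can be tested by available relations, and the family for $i+1$ is positive.

Let $O$ consist of the restrictions to $Z$ of all these kernels whose domain includes $Z$. It is tame by Lemmas 12 and 11.

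The profile of $h$ in $\mathcal H_j(h)$ can only shrink as $j$ grows. By the choice of $I$, it is constant for $i-1\le j\le i+d$, for some $i$ with $1\le i<I-d$. For each $w$, choose a minimal $X_w$ with $(w,X_w)$ in this profile. Since $h|_Z\notin O$, the family is proper. For $j$ in the stated range, every $g\in\mathcal H_{j+1}(h)$ has this profile in $\mathcal H_j(h)$. This gives both points. ∎

There are finitely many schemes on $(F,Z)$. So there is a $d_0$ such that each of them either has all its amalgams in $\mathcal C$, or has an amalgam outside $\mathcal C$ with at most $d_0$ cells.

*Proof of Theorem 3.* Point 1 implies Point 2. Proposition 8 and Lemma 7 show that Point 2 implies Point 3, and they give the depth bound.

Assume Point 3, and let $\delta=1$. Given a fan, take $d=d_0$, $t=d_0|V|+1$ and constant labelings. Suppose that $h|_Z\notin O$ for some match $h$. Project the tower from Lemma 15. By (E) and the choice of $d_0$, all amalgams of the resulting scheme lie in $\mathcal C$. By Lemma 14, $\mathcal C$ contains an obstruction, a contradiction. Hence Lemma 13 applies, and Point 1 follows. ∎

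## C Proofs for Section 4

Point 1 of Theorem 5 follows from Theorem 3, and the lower bounds follow from Proposition 8. Let $\mathcal C$ have bounded expansion. Put $\delta(n)=\log n$ if $\mathcal C$ contains a flat obstruction, and $\delta(n)=\sqrt{\log n}$ otherwise. We verify the premise of Lemma 13 for a given fan $(F,Z)$.

Enlarge $d_0$ so that, in every scheme on this fan, every linked pair has a witness with at most $d_0$ cells. Put $\ell=d_0|V|$. Order each Gaifman graph so that the set $\mathrm{Reach}(a)$ of vertices weakly $\ell|V|$-reachable from $a$ has size at most a constant $c$. The order is used only in the analysis. Set $t=d_0|V|+3c+1$, take $m$ and $W$ as in Section B.5, and put $d=\beta(t,|W|)\,|W|$.

We apply Lemma 15 to the labelings
$$\lambda_i=\mathrm{col}^k_{i\,d\,T\,L_0},\qquad T=\lceil C\delta(n)\rceil,$$
where the constants $k$, $L_0$ and $C$ are chosen below. These labelings are cheap. Suppose that $h|_Z\notin O$ for some match $h$, and take $i$ and $(X_w)$ from the lemma. We derive a contradiction for large $C$.

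### C.1 A Tall Tower

For sets $P_w$ of values, let $\mathcal E_0$ consist of the $g\in\mathcal H_i(h)$ with $g(w)\in P_w$ for all $w$. Let $\mathcal E_{j+1}$ consist of the $g\in\mathcal E_j$ for which every $g|_{X_w}$ is robust in $\mathcal E_j$. For $j\le d$ and a value $a$, consider two kinds of counts:

- **(a)** for $w\in W$, the number of maps $g|_{X_w}$ with $g\in\mathcal E_j$ and $g(w)=a$;
- **(b)** for a set $\Pi$ of pairs of roles, each pair lying in some $X_w$, the number of $b$ such that $(a,b)=(g(p),g(q))$ for some $g\in\mathcal E_j$ and $(p,q)\in\Pi$.

**Choice of $k$ and $L_0$.** Expand the database by unary predicates for the sets $P_w$, and for the $\lambda_{i'}$-classes of the values $h(w)$ with $i'\le i$. In terms of these predicates, the sets $\mathcal H_i(h)$ and $\mathcal E_j$ have one of finitely many definitions, depending on the indices, the profiles and $(X_w)$. This list of definitions is independent of $k$, $L_0$ and $C$.

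Read these definitions on arbitrary expanded databases, with $\delta=1$. They define positive relations, by the proof of Lemma 15 and by Lemma 12. The maps in (a) are kernels, so there are boundedly many for each $a$. By Lemma 11, the relations counted in (a) and (b) are available.

Hence there are $k$ and $L_0$ such that all these counts are functions of $\mathrm{col}^k_{L_0}(a)$ in the expansion. If the new predicates are unions of $\mathrm{col}^k_{s}$-classes of the original database, then values with equal $\mathrm{col}^k_{s+L_0}$ have equal counts.

**Stabilization.** For $0\le\tau\le dT$, call $\mathrm{col}^k_{(idT+\tau)L_0}$ the *color at time $\tau$*. Let $\mathcal E_j(\tau)$ be the set $\mathcal E_j$ obtained when $P_w$ is the class of $h(w)$ at time $\tau$. The counts for time $\tau$ are then determined by the color at time $\tau+1$.

The sets $\mathcal E_j(\tau)$ decrease in both $j$ and $\tau$. We have $\mathcal H_{i+1}(h)\subseteq\mathcal E_0(dT)$, so Point 1 of Lemma 15 gives $h\in\mathcal E_d(dT)$.

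Let $b(j,\tau)$ be the sum over $w$ of the counts (a) at $h(w)$. It lies between $1$ and $d$, and is nonincreasing in both arguments. Thus $b(j,jT)=b(j+1,(j+1)T)$ for some $j<d$. Each summand is therefore constant on $\{j,j+1\}\times[jT,(j+1)T]$.

Let $jT\le\tau<(j+1)T$ and $g\in\mathcal E_j(\tau+1)$. The values $g(w)$ and $h(w)$ have the same color at time $\tau+1$. So $\mathcal E_j(\tau)$ and its subset $\mathcal E_{j+1}(\tau)$ give the same count (a) at $g(w)$. Hence $g|_{X_w}$ is a restriction of a member of $\mathcal E_{j+1}(\tau)$, and is thus robust in $\mathcal E_j(\tau)$.

The sets $\mathcal E_j(jT+\tau)$, for $0\le\tau\le T$, therefore form a tower. Let $\mathcal F_0\supseteq\dots\supseteq\mathcal F_T$ be its projection.

### C.2 Growth

Assume that $T\ge d_0$. By (E), all amalgams of the projected scheme lie in $\mathcal C$. So $\mathcal C$ contains the obstruction given by Lemma 14. Regard $u_0,\dots,u_e$ as a cycle. The intervals and the pair $\{u_e,u_0\}$ are its *arcs*. Each arc is the trace of a gluing set, and its complement in the cycle is a nonempty path. Put $A_\tau(v)=\{g(v)\mid g\in\mathcal F_\tau\}$.

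Call two values *close* if they are joined by a path of length at most $\ell$ whose least vertex is one of its ends.

**Claim 1.** *If $\tau\ge d_0$ and $g\in\mathcal F_\tau$, then $g$ maps adjacent or linked roles to close values.*

For adjacent roles this is clear. For linked roles, let $a$ be the larger image. By (E), there is a path of length at most $\ell$ between the two images whose interior avoids $\mathrm{Reach}(a)$. Its least vertex lies in $\mathrm{Reach}(a)$, and so is an end.

**Claim 2.** *Let $q$ be an end of an arc $X$, let $v$ be a role of the cycle outside $X$, and let $d_0\le\tau<T$. Then $|A_\tau(v)|\ge2|A_{\tau+1}(q)|$. This remains true if only matches with a prescribed value at one role of $X$ are considered.*

Let $g\in\mathcal F_{\tau+1}$ and $a=g(q)$. Given a set $B\supseteq\mathrm{Reach}(a)$ of at most $3c$ values, choose $g'\in\mathcal F_\tau$ that agrees with $g$ on $X$ and avoids $B$ on the rest of the cycle. Follow the cycle from $q$ to $v$ outside $X$, and concatenate the paths given by Claim 1.

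The least vertex of the resulting walk is the image of a role visited, and it lies in $\mathrm{Reach}(a)$. It must therefore be $a$, so $a\in\mathrm{Reach}(g'(v))$. Adding $g'(v)$ to $B$ and repeating gives $2c$ values of $A_\tau(v)$ that weakly reach $a$. Each value weakly reaches at most $c$ values, and the claim follows by double counting.

**The logarithmic bound.** The roles $u_0$ and $u_e$ are ends of intervals that do not contain the other one. Apply Claim 2 to these two intervals alternately. This gives $n\ge2^{T-d_0}$. For $\delta=\log n$ and large $C$, this is a contradiction.

**The square-root bound.** Now suppose that $\mathcal C$ contains no flat obstruction. Then two intervals overlap, or an interval with more than one role contains $u_0$ or $u_e$. In either case there are an interval $X$ with ends $p\ne q$, and an arc $M$ with an end $q'\notin X$, such that $p\in M$ and $q\notin M$. In the second case, $M=\{u_e,u_0\}$. By (L), applied to the rest of the cycle, $p$ and $q$ are linked.

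Call $b$ a *$\tau$-partner* of $a$ if $(a,b)=(g(p),g(q))$ for some $g\in\mathcal F_\tau$. Let $a$ be the value of $h$ at $p$ on any of the selected pages. Restrict to the matches that send $p$ to $a$, one of which lies in $\mathcal F_T$. Claim 2, applied alternately to $X$ and $M$, shows that $a$ has at least $2^{T-\tau}$ $\tau$-partners for $d_0\le\tau\le T$.

The number of $\tau$-partners is a count of kind (b). Every value in $A_{\tau+1}(p)$ has the same color at time $jT+\tau+1$ as one of the values $a$ just considered. So for $d_0\le\tau\le T/2$, every value in $A_{\tau+1}(p)$ has at least $\Delta=2^{T/2}$ $\tau$-partners.

By Claim 1, a value is close to its partners. At most $c$ of them are smaller, and all others weakly reach it. Double counting gives
$$|A_\tau(q)|\ge(\Delta/c-1)\,|A_{\tau+1}(p)|.\tag{3}$$

Finally, some arc $X'$ omits $p$ and has an end outside $X$. If $p\notin\{u_0,u_e\}$, take $X'=\{u_e,u_0\}$. Otherwise, take the interval that contains the other one of $u_0,u_e$. Applying Claim 2 first to $X$ and then to $X'$ gives, for $\tau\ge d_0+2$,
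$$|A_{\tau-2}(p)|\ge|A_\tau(q)|.\tag{4}$$

Iterating (3) and (4) yields
$$n\ge(2^{T/2}/c-1)^{T/6-O(1)}=2^{\Omega(T^2)}.$$
For $T=\lceil C\sqrt{\log n}\,\rceil$ and large $C$, this is again a contradiction.

In both cases, $h|_Z\in O$ for every match $h$ of $F^m$. By Lemma 13, every aggregate query is cheap and so has depth $O(\delta)$. This completes the proof of Theorem 5. ∎
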